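\documentclass{IEEEtran}

\usepackage{amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Invariant Manifolds of Fictitious Play in Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In almost every potential game, continuous-time fictitious play (FP) is known to approach equilibrium at the rate $e^{-t}$, provided that a null set of initial conditions is discarded and the constant may depend on the initial condition. This paper asks what FP approaches at that rate when nothing is discarded and the constant depends only on the game, and what the discarded set looks like. It is shown that in almost every potential game each equilibrium has local Lipschitz stable and unstable manifolds, with dimensions determined by its Morse index, and that all nearby processes approach the unstable manifold at the uniform rate $e^{-t}$. For potential games with pairwise interactions, including all two-player potential games, the answers are global. All FP processes approach a single polyhedral set at the uniform rate $e^{-t}$, and they approach a Lipschitz manifold containing it with an explicit constant. The initial conditions that can lead to a regular equilibrium have codimension exactly equal to its Morse index.
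\end{abstract}

\begin{IEEEkeywords}
Game theory, Learning, Potential games, Fictitious play, Stable manifolds, Inertial manifolds
\end{IEEEkeywords}

\section{Introduction}
When a learning rule is used to coordinate a multi-agent system, the designer seldom controls how the agents are initialized or how they break ties. One would therefore like guarantees that cover every run of the rule. We look for such guarantees for fictitious play (FP) \cite{brown} in continuous time, in the class of potential games \cite{MS}.

Swenson and Kar \cite{SK} proved that in a regular potential game, for almost every initial condition $x_0$, the distance from an FP process to the set of Nash equilibria is at most $c(\Gamma,x_0)e^{-t}$. Harris \cite{harris} had conjectured an estimate whose constant depends on the whole process. The next step, a constant depending only on the game and valid for all processes, is impossible, because a process may wait at a mixed equilibrium and leave it arbitrarily late. This obstacle suggests changing the target. Which set does \emph{every} FP process approach at the rate $c(\Gamma)e^{-t}$? And what is the geometry of the initial conditions that lead to mixed equilibria, which \cite{SK} has to discard?

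Our main contribution is to show that both questions are governed by invariant manifolds. In almost every potential game, with any number of players, an equilibrium of Morse index $p$ has a local Lipschitz stable manifold of codimension $p$ and a local Lipschitz unstable manifold of dimension $p$. The latter attracts all nearby processes at the uniform rate $e^{-t}$ (Theorem \ref{thm_local}). If the players interact in pairs, we obtain global versions of these statements, and the convergence estimates need no genericity assumption (Theorem \ref{thm_global}). For example, in almost every $n\times n$ potential game, all FP processes collapse onto a manifold of half the dimension of the strategy space. In a regular two-player potential game, an equilibrium that uses $k$ actions per player can be reached from a set of codimension exactly $k-1$. Two examples show that the global statements can fail in regular games with three-way interactions.

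The usual constructions of invariant manifolds do not apply here. The FP vector field is discontinuous at a mixed equilibrium, so it has no linearization. Solutions branch and merge there, so there is no flow.

We get around this by comparing pairs of solutions. The Hessian of the potential defines an indefinite quadratic form $Q$, and in a game with pairwise interactions $e^{2t}Q(\vx(t)-\vx'(t))$ is nondecreasing for any two solutions. In other games there is an error term, which we show is generically absorbed by the time the two solutions spend on different best responses. As a result, a suitable \emph{boundary value} problem for FP is well posed at a mixed equilibrium, although the initial value problem is not.

The closest earlier work is that of Swenson, Murray, and Kar \cite{SMK}. They prove that the mixed equilibria of a regular potential game are reached only from a null set. They also suggest, by analogy with gradient flows and without proof, that there should be a low-dimensional stable manifold \cite[Sec.~1.2]{SMK}. Lemma \ref{lem_finite} below adapts their finite-time argument. Krishna and Sj\"ostr\"om \cite{KS} showed that cyclic convergence to mixed equilibria with large supports is exceptional in two-player games. Ghosh \cite{ghosh} recently obtained exponential convergence of each trajectory for quadratic potentials that are strongly concave in each player's strategy, a hypothesis that excludes finite games.

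Several of our tools come from elsewhere. Quadratic cone conditions are standard in the theory of inertial manifolds \cite{MPS,zelik}, and were used in \cite{MFS} to bound the dimension of limit sets of systems with monotone set-valued feedback. Boundary value problems near a saddle go back to Shilnikov \cite{shilnikov}. Lemma \ref{lem_calculus}(ii) is a relative of the improvement principle of Monderer and Sela \cite{MSela}.

Section \ref{sec_prelim} fixes notation. Section \ref{sec_regular} introduces the generic class of games that we use. Section \ref{sec_FP} studies the boundary value problem. Section \ref{sec_main} states and proves the main results, and Section \ref{sec_concl} concludes.

\section{Preliminaries}\label{sec_prelim}
\subsection{Notation}
A game $\Gamma$ has $N$ players, and player $i$ has actions $y_i^1,\ldots,y_i^{K_i}$. As in \cite{SK}, a mixed strategy of player $i$ is recorded by the probabilities of $y_i^2,\ldots,y_i^{K_i}$, which form a point $x_i$ of a simplex $X_i$. The joint strategy space $X:=\prod_iX_i$ is a full-dimensional polytope in $\R^\kappa$, where $\kappa:=\sum_i(K_i-1)$. A face $G$ of $X$ corresponds to a nonempty set of actions for each player. We write $T_G$ for the linear space parallel to $G$, and $\nu$ for the number of faces.

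The game is a \emph{potential game} if there is a function of the joint action that changes, under any unilateral deviation, by the same amount as the deviator's utility. Its expected value $U(x)$ is a polynomial on $\R^\kappa$ that is affine in each $x_i$. Such polynomials form a space of dimension $K:=\prod_iK_i$. We have
\begin{equation}\label{eq_sum}
\ip{\nabla U(x)}{a-a'}=\sum_i\big(U(a_i,x_{-i})-U(a_i',x_{-i})\big).
\end{equation}
Hence the set of joint best responses to $x$ is the face
$$
\BR(x)=\beta(\nabla U(x)),\qquad \beta(\pi):=\arg\max_{a\in X}\ip{\pi}{a}.
$$
We use this formula for all $x\in\R^\kappa$. A point $x^*$ is a (Nash) equilibrium if $x^*\in\BR(x^*)$. Note that if $a\in\beta(\pi)$ and $a'\in\beta(\pi')$, then
\begin{equation}\label{eq_monotone}
\ip{\pi-\pi'}{a-a'}\geq\ip{\pi}{a-a'}\geq0.
\end{equation}

We call a potential game \emph{pairwise} if, after subtracting a constant, $U(x)=\frac12\ip{Hx}{x}+\ip{b}{x}$ with $H$ symmetric. All two-player and all polymatrix potential games are pairwise.

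A set is \emph{polyhedral} if it is a finite union of closed convex polyhedra. Linear images of polyhedral sets are polyhedral. Dimension means Hausdorff dimension, $d$ is Euclidean distance, and $B(r)$ is the closed ball of radius $r$ about the origin. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Fictitious Play}
\begin{mydef}
A \emph{solution} is a locally absolutely continuous map $\vx$ from an interval to $\R^\kappa$ such that $\dot\vx\in\BR(\vx)-\vx$ almost everywhere. An \emph{FP process} is a solution with values in $X$. Its domain is $[0,\infty)$ unless stated otherwise.
\end{mydef}

A solution that starts in $X$ stays in $X$, and at least one FP process starts from each point of $X$ \cite{BHS}. Along an FP process,
\begin{equation}\label{eq_gap}
\tfrac{d}{dt}U(\vx)=V(\vx),\qquad V(x):=\max_{a\in X}\ip{\nabla U(x)}{a-x}.
\end{equation}
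On $X$, the function $V$ is Lipschitz and nonnegative, and it vanishes exactly at the equilibria.

\begin{mydef}
The \emph{stable set} $W^s(x^*)$ of an equilibrium $x^*$ consists of the points $\vx(0)$, where $\vx$ is an FP process converging to $x^*$. The \emph{attractor} $\calA$ consists of the points $\vx(0)$, where $\vx$ is an FP process defined on all of $\R$. The \emph{unstable set} $W^u(x^*)\subset\calA$ is obtained by also requiring that $\vx(t)\to x^*$ as $t\to-\infty$.\footnote{In \cite{SK} processes are defined on $\R$, but only $t\geq0$ is used. The distinction matters here, since $\calA$ is a null set in every pairwise game with $H\neq0$. This follows from Theorem \ref{thm_global}, as $H$ has trace zero.}
\end{mydef}

For every $t\geq0$, each point of $\calA$ is the position at time $t$ of some FP process. Thus \emph{a closed set that all FP processes approach at a common rate must contain $\calA$}. By \eqref{eq_gap}, $V(\vx(t))$ is integrable and Lipschitz in $t$, so it tends to zero at both ends of $\R$. If there are finitely many equilibria, $\calA$ is therefore the union of their unstable sets.

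It is convenient to use the time $s=e^t$. Put
$$
z(s):=s\,\vx(\log s),\qquad P(z,s):=s^2U(z/s).
$$
Since $\nabla_zP=s\nabla U(z/s)$, the map $\vx$ is a solution if and only if
\begin{equation}\label{eq_path}
\dot z\in\beta(\nabla_zP(z,s))\quad\text{almost everywhere.}
\end{equation}
We call a Lipschitz map satisfying \eqref{eq_path} a \emph{path}, and we write $\zeta(s):=(z(s),s)$. In a pairwise game $P$ is a quadratic form with $\nabla_zP=Hz+sb$, and we allow paths to start at $s=0$.

\section{Regular Potential Games}\label{sec_regular}
Given an equilibrium $x^*$, let $F$ be the face that contains $x^*$ in its relative interior, and put
$$
T:=T_F,\qquad H:=\nabla^2U(x^*),\qquad Q(\xi):=\ip{H\xi}{\xi}.
$$
A game is \emph{regular} if each of its equilibria is regular in the sense of Harsanyi. We need only the following facts, in which ``almost every'' refers to Lebesgue measure on the vector space of potential games of a given size.

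\begin{theorem}[{\cite[Thm.~1 and Sec.~4]{SMKreg}}]\label{thm_regular}
Almost every potential game is regular. An equilibrium $x^*$ of a potential game is regular if and only if $\BR(x^*)=F$ and $Q$ is nondegenerate on $T$. Regular equilibria are isolated.
\end{theorem}

At a regular equilibrium we fix a $Q$-orthogonal splitting
$$
\R^\kappa=T_+\oplus T_-\oplus T_\perp,\qquad T_\perp:=\{\xi:H\xi\perp T\},
$$
where $T=T_+\oplus T_-$, and $Q$ is positive definite on $T_+$ and negative definite on $T_-$. The components of $\xi$ are written $\xi_+,\xi_-,\xi_\perp$. The \emph{Morse index} of $x^*$ is $p:=\dim T_+$.

Since $Q$ vanishes on directions that move only one player, $p\geq1$ unless $x^*$ is pure. With two players, nondegeneracy forces both to use the same number $k$ of actions, and $p=k-1$.

For games that are not pairwise we need one more generic condition. Call a face $G\subset F$ \emph{balanced} if some $a_G\in G$ satisfies $H(a_G-x^*)\perp T_G$. The value $q_G:=Q(a_G-x^*)$ does not depend on the choice of $a_G$, because a quadratic function has at most one critical value on an affine space.

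\begin{mydef}
A regular equilibrium is \emph{fully regular} if distinct balanced faces have distinct values $q_G$.
\end{mydef}

\begin{lemma}\label{lem_faces}
Let $x^*$ be fully regular and let $G$ be balanced. Then $a_G$ lies in the relative interior of $G$, and $Q$ is nondegenerate on $T_G$. Moreover, $H(a_G-x^*)\not\perp T_{G'}$ for every face $G'$ with $G\subsetneq G'\subset F$.
\end{lemma}
\begin{proof}
If the first or last claim failed, a smaller or larger face would be balanced with the same value. If $Q$ were degenerate on $T_G$, we could move $a_G$ along a vector of the kernel to the relative boundary of $G$, contradicting the first claim.
\end{proof}

\begin{lemma}\label{lem_generic}
In almost every potential game, all equilibria are fully regular.
\end{lemma}
\begin{proof}
The property depends only on $U$ modulo constants, which is a surjective linear function of the game. By Theorem \ref{thm_regular}, it suffices to fix $F$ and show that almost no $U$ has a regular, but not fully regular, equilibrium in the relative interior of $F$. We use the dimension theory of semialgebraic sets \cite{BCR}.

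Let $\mathcal H$ be the space of restrictions to $T$ of quadratic forms whose diagonal blocks, one for each player, vanish. Let $\mathcal B$ be the set of $(x,Q)\in F\times\mathcal H$ such that $Q$ is nondegenerate and, with $x$ in place of $x^*$, two balanced faces share a value. This set is semialgebraic.

Fix a nondegenerate $Q$. Suppose that the restriction of $Q$ to $T_G$ has a nonzero vector $e$ in its kernel. Then $\ip{He}{a-x}$ is independent of $a\in G$ and is a nonconstant affine function of $x\in F$. So $G$ is balanced only for a null set of $x$.

For any other face $G\subset F$, the condition $H(a_G(x)-x)\perp T_G$ defines an affine map $a_G(\cdot)$ from the affine hull of $F$ onto that of $G$. The polynomial $q_G(x)=Q(a_G(x)-x)$ has derivative $-2\ip{H(a_G(x)-x)}{e}$ in the direction $e\in T$. Thus $q_G\equiv q_{G'}$ implies $a_G\equiv a_{G'}$, and hence $G=G'$. It follows that each slice of $\mathcal B$ with $Q$ fixed is null, so $\dim\mathcal B<\dim T+\dim\mathcal H$.

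For fixed $x$, the linear map that sends $U$ to its first and second derivatives along $T$ at $x$ is onto $T^*\times\mathcal H$, as one sees by taking $U$ quadratic. Consider the pairs $(x,U)$ for which the first derivative vanishes and $(x,Q)\in\mathcal B$. They form a semialgebraic set of dimension at most
$$
\dim\mathcal B+K-\dim T-\dim\mathcal H<K.
$$
Its projection to the space of potentials is null.
\end{proof}

\section{Fictitious Play in Regular Potential Games}\label{sec_FP}
The first two lemmas hold in every potential game. We begin by prescribing some coordinates of a path at its initial time and the others at its final time.

\begin{lemma}\label{lem_exist}
Let $\Pi$ be a linear projection of $\R^\kappa$, let $\eta\in\R^\kappa$, and let $0<s_0<s_1$. There is a path on $[s_0,s_1]$ with
$$
\Pi z(s_1)+(I-\Pi)z(s_0)=\eta.
$$
In a pairwise game one may also take $s_0=0$.
\end{lemma}
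\begin{proof}
The measurable maps $a:[s_0,s_1]\to X$ form a convex set that is compact and metrizable in the weak topology of $L^2$. The map
\begin{equation}\label{eq_za}
z_a(s):=\eta+(I-\Pi)\int_{s_0}^sa-\Pi\int_s^{s_1}a
\end{equation}
is the unique primitive of $a$ that satisfies the boundary condition. Weak convergence of $a$ gives uniform convergence of $z_a$. Hence
$$
J(a,a'):=\int_{s_0}^{s_1}\ip{\nabla_zP(z_a(s),s)}{a'(s)}\,ds
$$
is jointly continuous, and it is linear in $a'$. The correspondence $a\mapsto\arg\max J(a,\cdot)$ thus has a closed graph and nonempty convex values. It has a fixed point $a$ by the Kakutani--Fan--Glicksberg theorem \cite{glicksberg}. A maximizer of $J(a,\cdot)$ maximizes the integrand almost everywhere, so $z_a$ is a path.
\end{proof}

For two paths $z,z'$ on the same interval, put $\delta:=z-z'$ and
\begin{align*}
M&:=\ip{\nabla P(\zeta)-\nabla P(\zeta')}{\zeta-\zeta'},\\
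\gamma&:=\ip{\nabla_zP(\zeta)-\nabla_zP(\zeta')}{\dot z-\dot z'},\\
w&:=\max_{a\in X}\ip{\nabla P(\zeta)}{(a,1)}.
\end{align*}
By \eqref{eq_monotone}, $\gamma\geq0$.

\begin{lemma}\label{lem_calculus}
Let $\Omega\subset\R^\kappa\times(0,\infty)$ be compact and convex. There is a constant $L$ such that, whenever $\zeta$ and $\zeta'$ stay in $\Omega$,\\
(i) $|\dot M-2\gamma|\leq L|\delta|^2$ almost everywhere;\\
(ii) $w(s)+Ls^2$ is convex;\\
(iii) for almost every $s$, we have $\dot w=\ip{\nabla^2P(\zeta)\dot\zeta}{(a,1)}$ for all $a\in\beta(\nabla_zP(\zeta))$.\\
In a pairwise game these statements hold for all paths with $L=0$, and $M=Q(\delta)$ is nondecreasing.
\end{lemma}
\begin{proof}
(i) Since the Hessian is symmetric,
$$
\dot M=\gamma+\ip{\nabla^2P(\zeta)(\zeta-\zeta')}{\dot\zeta}-\ip{\nabla^2P(\zeta')(\zeta-\zeta')}{\dot\zeta'}.
$$
Both $\nabla^2P(\zeta)(\zeta-\zeta')$ and $\nabla^2P(\zeta')(\zeta-\zeta')$ equal $\nabla P(\zeta)-\nabla P(\zeta')+O(|\delta|^2)$, and the velocities are bounded.

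(ii) By \eqref{eq_path}, $\frac{d}{ds}P(\zeta)=w$. Let $\bar a\in X$ be the mean of $\dot z$ over an interval $[s_0,s_1]$ of length $\ell$. The trapezoid rule on the chord from $\zeta(s_0)$ to $\zeta(s_1)$ gives
\begin{align}
\int_{s_0}^{s_1}w&=\tfrac\ell2\ip{\nabla P(\zeta(s_0))+\nabla P(\zeta(s_1))}{(\bar a,1)}+O(\ell^3)\nonumber\\
&\leq\tfrac\ell2\big(w(s_0)+w(s_1)\big)+O(\ell^3).\label{eq_trap}
\end{align}
The trapezoid rule overestimates the integral of $s^2$ by $\ell^3/6$. So for large $L$, the mean of $w+Ls^2$ over any interval is at most the average of its endpoint values. A continuous function with this property is convex, since otherwise it would lie strictly above one of its chords on the interior of the corresponding interval.

(iii) Let $w$ and $\zeta$ be differentiable at an interior time $s$, and let $a\in\beta(\nabla_zP(\zeta(s)))$. The function $w-\ip{\nabla P(\zeta)}{(a,1)}$ is nonnegative and vanishes at $s$, so its derivative there is zero.

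If $P$ is quadratic, all the error terms vanish.
\end{proof}

For the rest of this section, fix a regular equilibrium. Translate the coordinates so that $x^*=0$, normalize $U(0)=0$, and define $P$ in these coordinates. Then $F$ is a neighborhood of $0$ in $T$, and $\nabla U(0)\perp T$. Constants will not depend on the small radius $r$.

Since $\BR(0)=F$, we have $\BR(x)\subset F$ on $B(r)$. In particular, $\dot\vx_\perp=-\vx_\perp$ there. By the implicit function theorem, there is a smooth map $\sigma$, defined near $0$ in $T_\perp$, with
$$
\sigma(0)=0,\qquad\sigma(\omega)_\perp=\omega,\qquad\nabla U(\sigma(\omega))\perp T.
$$
Put $v(x):=x-\sigma(x_\perp)\in T$. If $x\in B(r)$ and $v(x)=0$, then $\BR(x)=F$. For small $\omega$, the curve $\vx(t)=\sigma(e^{-t}\omega)$, $t\geq0$, is a solution converging to $0$. Indeed, $\dot\vx+\vx$ is a small vector of $T$, and so it lies in $F$.

The next lemma is a two-sided form of the finite-time argument of \cite{SMK}.

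\begin{lemma}\label{lem_finite}
Let $r$ be small. If a solution stays in $B(r)$ on $[t_0,t_1]$, then $v(\vx(t))=0$ whenever
$$
t_0+C|v_-(\vx(t_0))|<t<t_1-C|v_+(\vx(t_1))|.
$$
\end{lemma}
\begin{proof}
Let $f(x):=U(x)-U(\sigma(x_\perp))$. By Taylor's theorem, $f=\frac12Q(v)+O(r|v|^2)$. In particular $\nabla f$ vanishes where $v$ does, so $|\nabla f|\leq C|v|$. The functions $f$ and $U$ have the same derivatives along $T$. Hence, along the solution,
$$
\dot f=\max_{a\in F}\ip{\nabla U(\vx)}{a}-\ip{\nabla f(\vx)}{\vx}.
$$
The first term is at least $c|v|$, because $F$ contains a ball of $T$ about $0$ and $Q$ is nondegenerate on $T$. The second is $O(r|v|)$. For small $r$ we obtain
\begin{equation}\label{eq_f}
-C|v_-|^2\leq f\leq C|v_+|^2,\qquad\dot f\geq c|v|.
\end{equation}
Thus $\dot f\geq c\sqrt{|f|}$. So $f$ is negative only on an initial interval of length at most $C|v_-(\vx(t_0))|$, and positive only on a final interval of length at most $C|v_+(\vx(t_1))|$. In between, $f\equiv0$, and \eqref{eq_f} gives $v\equiv0$.
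\end{proof}

We now come to the key estimate. The \emph{datum} of a path on $[1,s_1]$ is $\eta:=z_+(s_1)+z_-(1)+z_\perp(1)$.

\begin{lemma}\label{lem_key}
Suppose that $x^*$ is fully regular, or that $x^*$ is regular and $\Gamma$ is pairwise. Let $r$ be small and $1<s_1\leq1+r$. Then any two paths $z,z':[1,s_1]\to B(r)$ with data $\eta,\eta'$ satisfy
$$
|\delta(1)|+|\delta(s_1)|\leq C|\eta-\eta'|.
$$
\end{lemma}
\begin{proof}
Let $m:=\max|\delta|$ and $\Lambda:=\int_1^{s_1}\gamma$. Since $M=Q(\delta)+O(r|\delta|^2)$ and $\delta_\perp$ is constant, integrating Lemma \ref{lem_calculus}(i) gives
\begin{multline*}
2\Lambda+Q(\delta_+(1))-Q(\delta_-(s_1))\\
\leq Q(\delta_+(s_1))-Q(\delta_-(1))+Crm^2.
\end{multline*}
As $Q$ is definite on $T_+$ and on $T_-$, this yields
\begin{equation}\label{eq_energy}
\Lambda+|\delta(1)|^2+|\delta(s_1)|^2\leq C|\eta-\eta'|^2+Crm^2.
\end{equation}
In a pairwise game the last term is absent, and we are done. In the fully regular case we will show that
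\begin{equation}\label{eq_absorb}
m^2\leq C\big(|\delta(1)|^2+\Lambda\big).
\end{equation}
For small $r$, the last term of \eqref{eq_energy} can then be absorbed into the left side.

\emph{Step 1: the structure of one path.} Since $P(z,s)=s\ip{\nabla U(0)}{z}+\frac12Q(z)+O(|z|^3)$ near $(0,1)$, we have
\begin{equation}\label{eq_hess}
\ip{\nabla^2P(0,1)(a,1)}{(e,\lambda)}=\ip{Ha}{e}
\end{equation}
for $a,e\in T$ and $\lambda\in\R$. Let $G=G(s)\subset F$ be the face $\beta(\nabla_zP(\zeta(s)))$. By Lemma \ref{lem_calculus}(iii), for almost every $s$ the velocity $a=\dot z(s)\in G$ satisfies
\begin{equation}\label{eq_slide}
\ip{\nabla^2P(\zeta)(a,1)}{(e,0)}=0\quad\text{for all }e\in T_G.
\end{equation}
If $G$ is not balanced, then by \eqref{eq_hess} and compactness, \eqref{eq_slide} has no solution in $G$ when $r$ is small. So $G$ is balanced. By Lemma \ref{lem_faces}, \eqref{eq_slide} has a unique solution $\alpha_G(\zeta)$ in the affine hull of $G$. It is smooth in $\zeta$, and $\alpha_G(0,1)=a_G$. Therefore
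$$
\dot z=\alpha_G(\zeta)=a_G+O(r),\qquad\dot w=q_G+O(r).
$$
By Lemma \ref{lem_calculus}(ii), outside a null set of times, $q_{G(s)}$ never falls more than $Cr$ below an earlier value. The finitely many values $q_G$ are distinct, so for small $r$ it never falls at all. Hence $[1,s_1]$ splits into at most $\nu$ intervals, on each of which $G(s)$ is almost everywhere constant.

\emph{Step 2: comparing two paths.} Split $[1,s_1]$ into at most $2\nu$ intervals $J$ on which the faces $G,G'$ of both paths are almost everywhere constant. If $G=G'$, then
$$
|\dot\delta|=|\alpha_G(\zeta)-\alpha_G(\zeta')|\leq Cm\quad\text{on }J.
$$

Suppose that $G\neq G'$. By symmetry, we may assume that $G'$ uses an action $y_i^k$ that $G$ does not. Let $e\in T$ be the vector that moves player $i$ from $y_i^k$ to one of her actions in $G$, and let $\rho:=\ip{\nabla_zP(\zeta)}{e}$. On $J$, $\rho/s$ is the amount by which $y_i^k$ falls short of a best response to $z/s$. In particular, $\rho\geq0$.

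By Lemma \ref{lem_faces}, the strategy $\dot z'=a_{G'}+O(r)$ puts weight at least $c$ on $y_i^k$. So \eqref{eq_monotone} and \eqref{eq_sum} give
$$
\gamma\geq\ip{\nabla_zP(\zeta)}{\dot z-\dot z'}\geq c\rho.
$$
By \eqref{eq_hess}, $\dot\rho=\ip{Ha_G}{e}+O(r)$. Lemma \ref{lem_faces}, applied to the face obtained by adding $y_i^k$ to $G$, shows that $\ip{Ha_G}{e}\neq0$. Thus $\rho$ is nonnegative and monotone on $J$, with $|\dot\rho|\geq c$. It follows that
$$
\Lambda\geq c\int_J\rho\geq c|J|^2,\qquad\int_J|\dot\delta|\leq C|J|\leq C\sqrt\Lambda.
$$

Summing over the intervals gives $m\leq|\delta(1)|+Crm+C\sqrt\Lambda$, which implies \eqref{eq_absorb}.
\end{proof}

\section{Main Results}\label{sec_main}
By Lemma \ref{lem_generic}, the following theorem applies to every equilibrium of almost every potential game.

\begin{theorem}\label{thm_local}
Let $x^*$ be a fully regular equilibrium of a potential game, or a regular equilibrium of a pairwise potential game. Let $p$ be its Morse index. There are a neighborhood $\calO$ of $x^*$ in $X$, a constant $C$, and Lipschitz maps $\phi:T_-\oplus T_\perp\to T_+$ and $\psi:T_+\to T_-$, defined near $0$ and vanishing there, such that\\
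(i) $W^s(x^*)\cap\calO=\{x^*+\xi+\phi(\xi)\}\cap\calO$, and this set has dimension $\kappa-p$;\\
(ii) $W^u(x^*)\cap\calO=\{x^*+\xi+\psi(\xi)\}\cap\calO$, and this set has dimension $p$;\\
(iii) every FP process that stays in $\calO$ on $[0,t]$ satisfies
$$
d(\vx(t),W^u(x^*))\leq Ce^{-t}.
$$
\end{theorem}
At a pure equilibrium $W^u(x^*)=\{x^*\}$, and (iii) is the local estimate used in \cite{SK}.

\begin{proof}
Let $x^*=0$. Fix $r$ so small that Lemmas \ref{lem_finite} and \ref{lem_key} apply and $B(r)$ contains no other equilibrium. By \eqref{eq_za}, we can fix $h>0$ with $e^h\leq1+r$ such that every path on $[1,e^h]$ with a small datum stays in $B(r)$. For the corresponding solution on $[0,h]$, the datum is
$$
\eta=e^h\vx_+(h)+\vx_-(0)+\vx_\perp(0).
$$
By Lemma \ref{lem_exist}, every small $\eta$ is the datum of some solution. By Lemma \ref{lem_key}, the endpoints $\Phi_0(\eta):=\vx(0)$ and $\Phi_h(\eta):=\vx(h)$ are well-defined Lipschitz functions of $\eta$. They vanish at $\eta=0$.

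Speeds are bounded, and $V\geq c$ at the points of $X$ with $r/2\leq|x|\leq r$. By \eqref{eq_gap}, crossing this shell raises $U$ by a fixed amount. Therefore an FP process that is close enough to $0$ at some time, and that tends to $0$ in the future (respectively, the past), stays in $B(r)$ at all later (respectively, earlier) times.

(i) For small $\xi\in T_-\oplus T_\perp$, put
$$
\eta(\xi):=\xi+e^h\sigma(e^{-h}\xi_\perp)_+,\qquad\phi(\xi):=\Phi_0(\eta(\xi))_+.
$$
A solution in $B(r)$ has datum $\eta(\xi)$ if and only if $\vx_-(0)+\vx_\perp(0)=\xi$ and $v_+(\vx(h))=0$. Such a solution starts at $\xi+\phi(\xi)$. By Lemma \ref{lem_finite}, it satisfies $v(\vx(t))=0$ for $C|\xi|<t<h$, and hence at $t=h$. It can then be continued to $0$ along the image of $\sigma$. So $\xi+\phi(\xi)\in W^s(0)$ whenever this point lies in $X$.

Conversely, let an FP process start near $0$ and converge to $0$. Lemma \ref{lem_finite}, with $t_1$ large, gives $v(\vx(h))=0$. The datum of the process is thus $\eta(\xi)$, where $\xi=\vx_-(0)+\vx_\perp(0)$. Hence $\vx(0)=\xi+\phi(\xi)$.

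Near $0$, the set $X$ agrees with a full-dimensional cone that is invariant under translation by $T$. So $\xi+\phi(\xi)\in X$ if and only if $\xi_\perp\in X$, which gives the dimension.

(ii) For small $\xi\in T_+$, put $\psi(\xi):=\Phi_h(e^h\xi)_-$. A solution with datum $e^h\xi$ has $\vx_\perp\equiv0$, so $v(\vx)=\vx$. It also has $\vx_-(0)=0$ and $\vx(h)=\xi+\psi(\xi)$. By Lemma \ref{lem_finite}, it vanishes for $0<t<h-C|\xi|$. It is therefore an FP process, and it extends to negative times by resting at $0$. Thus $\xi+\psi(\xi)\in W^u(0)$.

Conversely, let an FP process on $\R$ tend to $0$ as $t\to-\infty$, with $\vx(h)$ near $0$. For $t\leq h$, the function $\vx_\perp(t)=e^{h-t}\vx_\perp(h)$ is bounded, so it is zero. Lemma \ref{lem_finite}, with $t_0$ very negative, gives $\vx(0)=0$. The datum is thus $e^h\xi$ with $\xi=\vx_+(h)$, and $\vx(h)=\xi+\psi(\xi)$.

(iii) We may assume that $t\geq2h$. If $\calO$ is small, Lemma \ref{lem_finite} gives $v(\vx(t-h))=0$. Hence
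$$
|\vx(t-h)|=|\sigma(e^{h-t}\vx_\perp(0))|\leq Ce^{-t}.
$$
The datum of $\vx(t-h+\cdot)$ is therefore within $Ce^{-t}$ of $e^h\xi$, where $\xi=\vx_+(t)$. Since $\Phi_h$ is Lipschitz, $\vx(t)$ is within $Ce^{-t}$ of $\Phi_h(e^h\xi)$, which lies in $W^u(0)$.
\end{proof}

\begin{remark}
The manifolds need not be $C^1$. In the $2\times2$ game with $U=3x_1x_2-x_1-x_2$, the stable set of $(\frac13,\frac13)$ consists of two segments that leave it in the directions $(-2,1)$ and $(1,-2)$ (cf.\ \cite[Example 7]{SMK}).
\end{remark}

Now let $\Gamma$ be pairwise, so that $H$ and $Q$ do not depend on the point. Let $E^+$ and $E^-$ be the sums of the positive and of the negative eigenspaces of $H$, and write $\xi^+,\xi^-$ for the orthogonal projections onto them. Put
$$
\|\xi\|_H^2:=Q(\xi^+)-Q(\xi^-),\qquad D:=\max_{x,x'\in X}\|x-x'\|_H.
$$

\begin{theorem}\label{thm_global}
Let $\Gamma$ be any pairwise potential game.\\
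(i) There is a map $g:E^+\to E^-$, $1$-Lipschitz for $\|\cdot\|_H$, such that every FP process satisfies
$$
\|\vx^-(t)-g(\vx^+(t))\|_H\leq De^{-t},\qquad t\geq0.
$$
(ii) The attractor $\calA$ is a polyhedral subset of the Lipschitz manifold $\calM:=\{x:x^-=g(x^+)\}$. There is a constant $c(\Gamma)$ such that every FP process satisfies
\begin{equation}\label{eq_uniform}
d(\vx(t),\calA)\leq c(\Gamma)e^{-t},\qquad t\geq0,
\end{equation}
and $\calA$ is the smallest closed set with this property.\\
(iii) If $x^*$ is a regular equilibrium of Morse index $p$, then $W^s(x^*)$ is a polyhedral set of dimension exactly $\kappa-p$.
\end{theorem}

\begin{proof}
(i) For two paths on $[s_0,1]$, Lemma \ref{lem_calculus} gives $Q(\delta(1))\geq Q(\delta(s_0))$. Hence
\begin{equation}\label{eq_cone}
\|\delta^-(1)\|_H^2\leq\|\delta^+(1)\|_H^2+\|\delta^-(s_0)\|_H^2.
\end{equation}
Given $\xi\in E^+$, Lemma \ref{lem_exist} provides a path $z_\xi$ on $[0,1]$ with $z_\xi(0)\in E^+$ and $z_\xi^+(1)=\xi$. Put $g(\xi):=z_\xi^-(1)$. By \eqref{eq_cone} with $s_0=0$, the map $g$ is well defined and $1$-Lipschitz.

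Given an FP process and $t\geq0$, let $s_0=e^{-t}$ and $\xi=\vx^+(t)$. Compare $z_\xi$ with the path $z(s)=s\,\vx(t+\log s)$ on $[s_0,1]$. We have $\delta^+(1)=0$. Both $z(s_0)$ and $z_\xi(s_0)-z_\xi(0)$ lie in $s_0X$, and $z_\xi^-(0)=0$. So $\|\delta^-(s_0)\|_H\leq Ds_0$, and \eqref{eq_cone} gives the claim.

(ii) Let $\mathcal R$ be the set of pairs $(\zeta(s_0),\zeta(s_1))$, taken over all $0\leq s_0\leq s_1$ and all paths on $[s_0,s_1]$. We first show that $\mathcal R$ is polyhedral.

By Lemma \ref{lem_calculus}(iii), at almost every time the velocity $a=\dot z$ is a critical point of $U$ on the affine hull of a face, and $\dot w=2U(a)$. So $\dot w$ takes at most $\nu$ values. As $w$ is convex, it is piecewise affine with at most $\nu$ pieces.

On each piece, \eqref{eq_trap} holds with equality and without error terms. The mean velocity $\bar a$ therefore belongs to $\beta(Hz+sb)$ at both ends of the piece, and by linearity along the whole chord. So the chord is itself a path. It follows that $\mathcal R$ consists of the pairs joined by a chain of $\nu$ straight paths, some possibly of length zero.

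For $0\leq s\leq s'$, a straight path joins $(z,s)$ to $(z',s')$ if and only if some face $G$ satisfies
$$
z'-z\in(s'-s)G,\qquad G\subset\beta(Hz+sb)\cap\beta(Hz'+s'b).
$$
For each $G$ these are finitely many weak linear inequalities. Hence $\mathcal R$ is polyhedral.

Let $S$ be the set of $(\epsilon,x)\in[0,1]\times X$ such that some path on $[\epsilon,1]$ has $z(\epsilon)\in\epsilon X$ and $z(1)=x$. Then $S$ is a finite union of polytopes, and it contains $(e^{-t},\vx(t))$ for every FP process. Paths on $[0,1]$ with $z(0)=0$ correspond exactly to FP processes on $(-\infty,0]$. So the slice of $S$ at $\epsilon=0$ is $\calA$, which is thus polyhedral.

Let $\epsilon_0$ be the least positive first coordinate of a vertex of these polytopes. Write $(\epsilon,x)\in S$ as a convex combination of the vertices of one of them. The vertices with positive first coordinate have total weight $\lambda\leq\epsilon/\epsilon_0$. If $\lambda<1$, the other vertices average to a point of $\calA$ within $\lambda\operatorname{diam}X$ of $x$. If $\lambda=1$, any equilibrium is such a point. This proves \eqref{eq_uniform} with $c(\Gamma)=\operatorname{diam}X/\epsilon_0$. (This last step is an instance of Robinson's bound for polyhedral multifunctions \cite{robinson}.)

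Minimality was observed in Section \ref{sec_prelim}. Together with (i), it gives $\calA\subset\calM$.

(iii) Consider the paths that start at some $(x_0,1)$ with $x_0\in X$ and end at some $(z_1,s_1)$ with $x^*\in\beta(Hz_1+s_1b)$. Let $Z$ be the set of the resulting pairs $(x_0,\xi)$, where $\xi:=z_1-s_1x^*$. Since $\mathcal R$ is polyhedral, so is $Z$.

The point $x^*$ maximizes both $Hz_1+s_1b$ and $Hx^*+b$ over $X$. Both vectors are therefore orthogonal to $T$, which gives $\xi\in T_\perp$. For the same reason, the path continues as $z(s)=\xi+sx^*$ for $s\geq s_1$, so $x_0\in W^s(x^*)$. Conversely, by Lemma \ref{lem_finite}, an FP process converging to $x^*$ eventually has $\BR(\vx(t))=F\ni x^*$. Thus $W^s(x^*)$ is the projection of $Z$ to its first factor, and it is polyhedral.

Applying Lemma \ref{lem_calculus} to two continued paths gives
$$
Q(x_0-x_0')\leq Q(\xi-\xi')\quad\text{for }(x_0,\xi),(x_0',\xi')\in Z.
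$$
Let $\mathcal L$ be the linear space parallel to one of the convex polyhedra that make up $Z$. Every $(e,e')\in\mathcal L$ has $e'\in T_\perp$ and $Q(e)\leq Q(e')$.

Let $n_+:=\dim E^+$. Since $T\oplus T_\perp$ is a $Q$-orthogonal splitting, the restriction of $Q$ to $T_\perp$ has $n_+-p$ positive eigenvalues. Hence $Q(e')\leq0$ on a subspace $\mathcal L'\subset\mathcal L$ of codimension at most $n_+-p$. On the projection of $\mathcal L'$ to the first factor we then have $Q\leq0$, so that projection has dimension at most $\kappa-n_+$. The projection of $\mathcal L$ therefore has dimension at most
$$
(\kappa-n_+)+(n_+-p)=\kappa-p.
$$
The matching lower bound is Theorem \ref{thm_local}(i).
\end{proof}

\begin{remark}
In almost every $n\times n$ potential game $H$ is invertible, and then $\dim\calM=n-1=\kappa/2$. If the potential takes values in $[-1,1]$, then $H$ has operator norm at most $4n$, and $D\leq4\sqrt n$. In any pairwise game with a regular equilibrium in the interior of $X$, Theorem \ref{thm_local}(ii) gives $\dim\calA=\dim\calM$, so the dimension of $\calM$ cannot be lowered. The exponent in \eqref{eq_uniform} cannot be improved in general, since the weight on a strictly dominated action decays exactly like $e^{-t}$.
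\end{remark}

\begin{remark}
The manifold $\calM$ also attracts discrete-time FP. Let $\hat x_1\in X$ and $(k+1)\hat x_{k+1}=k\hat x_k+a_k$, with any $a_k\in\BR(\hat x_k)$. Writing $\bar V:=\max_XV$, we have
$$
\|\hat x_k^--g(\hat x_k^+)\|_H\leq\sqrt{D^2+k\bar V}\,\big/\,k.
$$
To see this, put $z(s):=j\hat x_j+(s-j)a_j$ on $[j,j+1]$, and compare it with the path $z'(s)=kz_\xi(s/k)$, where $\xi=\hat x_k^+$. By \eqref{eq_monotone},
$$
\tfrac{d}{ds}Q(\delta)\geq2(s-j)\ip{\nabla U(a_j)}{a_j-\dot z'}\geq-2(s-j)\bar V.
$$
Now integrate over $[1,k]$, using $Q(\delta(1))\geq-D^2$ and $\delta^+(k)=0$. By contrast, discrete-time FP can need exponentially many rounds to approach an equilibrium of a two-player potential game \cite{PPSC}.
\end{remark}

The last two remarks show that Theorem \ref{thm_global} does not extend to all regular potential games. In both, each player has two actions, so $X=[0,1]^N$.

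\begin{remark}
The estimate \eqref{eq_uniform} fails for
\begin{multline*}
U=10(x_1-\tfrac12)(x_2-\tfrac12)-2x_4\\
+x_3\big(x_4-(x_1-\tfrac34)(x_2-\tfrac34)\big).
\end{multline*}
Here $\dot x_4=-x_4$. Players 1 and 2 face a symmetric coordination game whose threshold depends on $x_3$ and lies in $(0,\frac12]$. The equilibria are $(\lambda,\lambda,0,0)$ with $\lambda\in\{0,\frac12,1\}$, and all are regular.

Every $a\in\BR(x)$ satisfies $(x_1-x_2)(a_1-a_2)\leq0$, so $e^t|x_1-x_2|$ is nonincreasing. An FP process on $\R$ therefore has $x_1\equiv x_2$ and $x_4\equiv0$. Along it, $\partial U/\partial x_3=-(x_1-\frac34)^2$ is negative at all but at most one time. Hence $x_3=0$ on $\calA$.

Starting from $(\frac12,\frac12,0,\frac1{32})$, players 1 and 2 may wait and then move toward $1$, passing $\frac34$ at an arbitrarily late time $t_1$. For $0\leq t-t_1\leq\frac13e^{-t_1/2}$ we have $(x_1-\frac34)^2\leq e^{-t_1}/144<x_4$, so $\dot x_3=1-x_3$. At the end of this interval, $d(\vx(t),\calA)\geq x_3\geq\frac14e^{-t/2}$.
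\end{remark}

\begin{remark}
The dimension formula in Theorem \ref{thm_global}(iii) fails for $U=f-3x_5$, where $v_i:=x_i-\frac12$ for $i\leq4$ and
$$
f=v_1v_2+v_3v_4+2x_5(v_1+v_2)(v_3+v_4).
$$
Every equilibrium has $x_5=0$, where the game splits into two coordination games. So the game is regular, and the equilibrium $x^*$ at $(v,x_5)=(0,0)$ has $\kappa-p=3$.

At $x_5=\frac12$, however, the Hessian of $f$ in $v$ has eigenvalues $3,-1,-1,-1$. With the corresponding splitting $v=v_++v_-$, the inequalities \eqref{eq_f} hold near $(0,\frac12)$. For each $(v_-,x_5)$ near $(0,\frac12)$, Lemma \ref{lem_exist} gives an FP process on a fixed short interval with these initial values and with $v_+=0$ at the end. As in Lemma \ref{lem_finite}, it reaches $v=0$. It can stay there and converge to $x^*$. Thus $W^s(x^*)$ has a projection containing an open subset of $\R^4$, so its dimension is at least $4$.
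\end{remark}

\section{Conclusions}\label{sec_concl}
Although FP has neither a linearization nor unique solutions at a mixed equilibrium, it obeys a stable manifold theorem in almost every potential game. The rate $e^{-t}$ found in \cite{SK} holds for all processes, with one constant, once equilibria are replaced by their unstable sets. This was proved locally for almost every potential game and globally for pairwise games, where the attractor serves as the target even without regularity. We have not determined whether regularity alone suffices in Theorem \ref{thm_local}, or whether \eqref{eq_uniform} and the global dimension formula hold in almost every game with higher-order interactions.

\begin{thebibliography}{99}
\bibitem{brown} G.~W. Brown, ``Iterative solution of games by fictitious play,'' in \emph{Activity Analysis of Production and Allocation}. Wiley, 1951.
\bibitem{MS} D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol.~14, 1996.
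\bibitem{SK} B.~Swenson and S.~Kar, ``On the exponential rate of convergence of fictitious play in potential games,'' in \emph{Proc. Allerton Conf.}, 2017, arXiv:1707.08055.
\bibitem{harris} C.~Harris, ``On the rate of convergence of continuous-time fictitious play,'' \emph{Games Econ. Behav.}, vol.~22, 1998.
\bibitem{SMK} B.~Swenson, R.~Murray, and S.~Kar, ``On best-response dynamics in potential games,'' \emph{SIAM J. Control Optim.}, vol.~56, 2018, arXiv:1707.06465.
\bibitem{KS} V.~Krishna and T.~Sj\"ostr\"om, ``On the convergence of fictitious play,'' \emph{Math. Oper. Res.}, vol.~23, 1998.
\bibitem{ghosh} A.~Ghosh, ``Continuous best-response dynamics in concave games,'' arXiv:2612.39751, 2026.
\bibitem{MPS} J.~Mallet-Paret and G.~R. Sell, ``Inertial manifolds for reaction diffusion equations in higher space dimensions,'' \emph{J. Amer. Math. Soc.}, vol.~1, 1988.
\bibitem{zelik} S.~Zelik, ``Inertial manifolds and finite-dimensional reduction for dissipative PDEs,'' arXiv:1303.4457, 2013.
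\bibitem{MFS} F.~A. Miranda-Villatoro, F.~Forni, and R.~Sepulchre, ``Dominance analysis of linear complementarity systems,'' arXiv:1802.00284, 2018.
\bibitem{shilnikov} L.~P. Shilnikov, ``On a Poincar\'e--Birkhoff problem,'' \emph{Math. USSR-Sb.}, vol.~3, 1967.
\bibitem{MSela} D.~Monderer and A.~Sela, ``Fictitious play and no-cycling conditions,'' Discussion Paper 97-12, Univ. Mannheim, 1997.
\bibitem{BHS} M.~Bena\"im, J.~Hofbauer, and S.~Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. Control Optim.}, vol.~44, 2005.
\bibitem{SMKreg} B.~Swenson, R.~Murray, and S.~Kar, ``Regular potential games,'' \emph{Games Econ. Behav.}, vol.~124, 2020, arXiv:1707.06466.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{glicksberg} I.~L. Glicksberg, ``A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points,'' \emph{Proc. Amer. Math. Soc.}, vol.~3, 1952.
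\bibitem{robinson} S.~M. Robinson, ``Some continuity properties of polyhedral multifunctions,'' \emph{Math. Programming Stud.}, vol.~14, 1981.
\bibitem{PPSC} I.~Panageas, N.~Patris, S.~Skoulakis, and V.~Cevher, ``Exponential lower bounds for fictitious play in potential games,'' arXiv:2310.02387, 2023.
\end{thebibliography}

\end{document}
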